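\documentclass[authoryear,a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sech}{sech}
\journal{ }

\begin{document}

\begin{frontmatter}
\title{Strategy-Proofness, Fairness and Efficiency in Cake-Cutting with Logistic Single-Peaked Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider cake-cutting among agents whose value densities share a single-peaked shape and whose peaks are private. When the shape is the logistic bell curve and the number of agents is odd, we give an explicit deterministic mechanism that is strategy-proof, envy-free and Pareto optimal, and that assigns one interval to each agent. It is essentially the only such mechanism, and none exists for an even number of agents. Every other strictly log-concave shape, under a regularity condition, rules out the three properties for any given $n\geq2$ once the peaks are sufficiently steep. This includes triangular and Gaussian preferences.
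\end{abstract}
\end{frontmatter}

\section{Introduction}

A method for dividing land, or any other heterogeneous good, should be fair and efficient, and nobody should gain by lying to it. In the cake-cutting model of \cite{steinhaus}, envy-freeness and Pareto optimality are always compatible \citep{weller}, but strategy-proofness conflicts with each. For two agents with linear preferences, strategy-proofness and efficiency force a dictatorship \citep{schummer}. With piecewise constant valuations, no deterministic strategy-proof mechanism is even proportional \citep{bu}. The main exception is the piecewise uniform domain of \cite{chen}, in which agents only distinguish desirable cake from worthless cake.\footnote{See also \cite{aziz}. \cite{bu} obtain strategy-proofness and envy-freeness for monotone valuations, and show that Pareto optimality cannot be added. \cite{khare} study the three axioms for two agents on a different preference domain.}

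In voting and in rationing, the classical escape from such impossibilities is single-peakedness \citep{moulin,sprumont}. \cite{wang} introduced triangular single-peaked valuations to cake-cutting. \cite{bko} showed that, when the triangles have a common slope, the Pareto optimal allocations are the non-wasteful ones that assign intervals in the order of the peaks. They asked for a mechanism that is both Pareto optimal and envy-free. \cite{barman} compute such allocations to arbitrary precision for positive densities with monotone likelihood ratios. Neither paper provides incentives to report truthfully. We ask whether a common single-peaked shape can deliver all three properties.

The answer depends on the shape and on the parity of the number $n$ of agents. For the logistic shape $\sech^2$ and every odd $n$, we construct a deterministic mechanism that is exactly strategy-proof, envy-free and Pareto optimal (Proposition \ref{p:main}). It allocates the whole cake in $n$ intervals and needs one number from each agent. With three agents, the one with the median peak cuts the cake into thirds and keeps the middle. In general, the cuts are given by sums over all ways of pairing up the agents. We know of no earlier result of this kind for arbitrarily many agents with additive valuations that is not essentially about piecewise uniform preferences.

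We then show that little room is left for alternatives. On the logistic domain the mechanism is unique up to ties (Proposition \ref{p:unique}), and no mechanism has the three properties when $n$ is even (Proposition \ref{p:even}). Any other strictly log-concave shape fails for every $n\geq2$ once the peaks are steep enough, provided that it vanishes somewhere or has four continuous derivatives (Proposition \ref{p:shape}, Table \ref{tab}).

\section{Model}

The cake is $[0,1]$ and there are $n\geq2$ agents. A \emph{shape} is a continuous integrable function $f:\mathbb R\to[0,\infty)$, maximized at $0$, such that $\{f>0\}$ is a nonempty interval on which $\log f$ is strictly concave. Examples are the triangle $\max\{0,1-|x|\}$, the Gaussian $e^{-x^2}$ and the \emph{logistic shape} $\sech^2x$. The shape and a \emph{steepness} $k>0$ are public. An agent with \emph{peak} $p\in[0,1]$ has the value density
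\[
v_p(x)=\frac{f(k(x-p))}{\int_0^1f(k(y-p))\,dy}.
\]
A \emph{piece} $P$ is a finite union of intervals, and her value for it is $V_p(P)=\int_Pv_p$. We write $V_p(x,y)$ for $V_p([x,y])$ and ignore null sets.

An \emph{allocation} is a partition $(X_1,\dots,X_n)$ of the cake into pieces. It is \emph{envy-free} if $V_{p_i}(X_i)\geq V_{p_i}(X_j)$ for all $i,j$, in which case every agent has utility at least $1/n$. It is \emph{Pareto optimal} if no allocation, connected or not, is weakly better for all agents and strictly better for one. A \emph{mechanism} maps reported peaks to allocations. It is \emph{strategy-proof} if no agent ever gains by misreporting her peak. We call a mechanism \emph{admissible} if it is strategy-proof and its allocations are always envy-free and Pareto optimal.

Suppose $f>0$ everywhere. For $p<p'$, strict log-concavity makes $v_{p'}/v_p$ strictly increasing. Hence, if a piece $P$ lies to the left of a piece $Q$ and both have positive length,
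\begin{equation}\label{sc}
\frac{V_{p'}(Q)}{V_{p'}(P)}>\frac{V_p(Q)}{V_p(P)}.
\end{equation}
The next lemma is the counterpart of Proposition 2 in \cite{bko}; see also \cite{barman}.

\begin{lemma}\label{l:order}
Let $f>0$ everywhere. An allocation of one interval per agent, in the order of the peaks, is Pareto optimal. Conversely, in a Pareto optimal allocation, $X_i$ lies to the left of $X_j$ whenever $p_i<p_j$.
\end{lemma}

\begin{proof}
Index the agents from left to right and let $c_1,\dots,c_{n-1}$ be the cuts. Choose $\lambda_i>0$ with $\lambda_iv_{p_i}(c_i)=\lambda_{i+1}v_{p_{i+1}}(c_i)$. Then $\lambda_iv_{p_i}$ is the largest weighted density on the $i$-th interval. So the allocation maximizes $\sum_i\lambda_iV_{p_i}(X_i)$.

If the converse fails, there are intervals $P\subseteq X_j$ and $Q\subseteq X_i$, with $P$ to the left of $Q$, such that $V_{p_i}(P)=V_{p_i}(Q)>0$. By \eqref{sc}, exchanging them is a Pareto improvement.
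\end{proof}

\section{Results}

In this section $f=\sech^2$. Define
\[
\xi(x)=\frac{\sinh kx}{\sinh k(1-x)},\qquad a(p)=\frac{\cosh kp}{\cosh k(1-p)}.
\]
Both functions are strictly increasing, and $\xi$ maps the cake onto $[0,\infty]$. The identity $\tanh A-\tanh B=\sinh(A-B)/(\cosh A\cosh B)$ gives $V_p(0,x)/V_p(x,1)=\xi(x)/a(p)$, that is,
\begin{equation}\label{cdf}
V_p(0,x)=\frac{\xi(x)}{\xi(x)+a(p)}.
\end{equation}
We call $a_i=a(p_i)$ the \emph{type} of agent $i$. It is the value of $\xi$ at the point where she would halve the cake, so one cut query reveals it. The arguments of this section apply to all valuations of the form \eqref{cdf}, with any positive types.

\medskip\noindent
\emph{The pairing mechanism.} Let $n$ be odd. Order the agents so that $a_1\leq\dots\leq a_n$, breaking ties in a fixed way. Give agent $i$ the weight
\[
w_i=\sum_{M}\ \prod_{\{j,l\}\in M}\min\{a_j,a_l\},
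\]
where $M$ ranges over all partitions of the \emph{other} $n-1$ agents into pairs. Agent $i$ receives $[c_{i-1},c_i]$, where
\begin{equation}\label{cuts}
\xi(c_j)=\frac{L_j}{R_j},\qquad L_j=\sum_{i\leq j}a_iw_i,\qquad R_j=\sum_{i>j}w_i.
\end{equation}
Because $n-1$ is even, the weights are positive, and $0=c_0<c_1<\dots<c_n=1$.

For three agents the weights are $(a_2,a_1,a_1)$. The cuts are at $\xi=a_2/2$ and $\xi=2a_2$, which split the cake into thirds for the median agent. For five agents with types $(1,2,3,4,5)$, the weights are $(20,10,8,7,7)$ and the cuts are at $\xi=\frac58,\frac{20}{11},\frac{32}7,\frac{92}7$. The utilities are $\frac5{13},\frac5{21},\frac{12}{53},\frac7{30},\frac{35}{127}$, all above $\frac15$.

\medskip
The analysis rests on one polynomial. For a list $(b_1,\dots,b_m)$ of even length, not necessarily sorted, let
\[
H(b_1,\dots,b_m)=\sum_M\ \prod_{\{j,l\}\in M,\ j<l}b_j,
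\]
where $M$ ranges over the pairings of $\{1,\dots,m\}$. It is affine in each variable, and $w_i$ is $H$ of the sorted list of types with $a_i$ deleted.

Let $T_b$ be the operator $g\mapsto bg'+zg$ on polynomials in $z$. Direct calculation gives
\begin{equation}\label{comm}
(T_bg)'=T_bg'+g,\qquad T_sT_t-T_tT_s=(s-t)\,\mathrm{Id}.
\end{equation}
We have the following form of Wick's formula:
\begin{equation}\label{wick}
H(b_1,\dots,b_m)=(T_{b_1}\cdots T_{b_m}1)(0).
\end{equation}
Indeed, by the first identity in \eqref{comm}, each side equals $b_1$ times the sum, over $l\geq2$, of the same expression with $b_1$ and $b_l$ deleted. In particular, all the weights can be computed with $O(n^3)$ arithmetic operations.

We need one inequality about $H$.\footnote{Deriving such an inequality from the absence of zeros in a half-plane is a standard technique \citep{branden}. \cite{bhvw} use a similar recursion for permanents. We give the complete argument.}

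\begin{lemma}\label{l:rayleigh}
Fix all but two arguments of $H$ at positive values, and write it as $\alpha+\beta s+\gamma t+\delta st$ in the remaining two. Then $\beta\gamma\geq\alpha\delta$.
\end{lemma}

\begin{proof}
Apply the operators in \eqref{wick} one at a time. The result is alternately of the form $q(z^2)$ and $zq(z^2)$. With $u=z^2$, applying $T_b$ replaces $q$ by
\[
bq\left(\frac1b+\frac{2q'}{q}\right)\qquad\text{or}\qquad buq\left(\frac1b+\frac1u+\frac{2q'}q\right),
\]
respectively. We claim that $q\neq0$ whenever $u$ and all the $b_j$ lie in the open upper half-plane. This holds for $q=1$. If it holds for $q$, then $q'/q$ is a sum of terms $1/(u-\zeta)$ with $\operatorname{Im}\zeta\leq0$. Both brackets therefore have negative imaginary part, which proves the claim.

The final polynomial $q$ equals $H$ at $u=0$. Suppose $\alpha\delta>\beta\gamma$ and take any $s$ in the upper half-plane. Then $H$ has a simple zero at $t=-(\alpha+\beta s)/(\gamma+\delta s)$, and
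\[
\operatorname{Im}t=\frac{(\alpha\delta-\beta\gamma)\operatorname{Im}s}{|\gamma+\delta s|^2}>0.
\]
Move $u$ and the fixed arguments slightly into the upper half-plane. Since $q$ is affine in $t$, this zero moves only slightly, contradicting the claim.
\end{proof}

\begin{proposition}\label{p:main}
For the logistic shape, any $k>0$ and any odd $n$, the pairing mechanism is strategy-proof, envy-free and Pareto optimal.
\end{proposition}

\begin{proof}
Pareto optimality follows from Lemma \ref{l:order}.

\emph{A formula for values.} Insert an extra argument $t$ after position $j$ in the list of types. Summing over the partner of $t$ gives
\begin{equation}\label{Z}
Z_j(t):=H(a_1,\dots,a_j,t,a_{j+1},\dots,a_n)=L_j+tR_j.
\end{equation}
Since $L_i-L_{i-1}=a_iw_i$ and $R_{i-1}-R_i=w_i$, type $t$ values the $i$-th interval at
\begin{equation}\label{val}
\frac{L_i}{Z_i(t)}-\frac{L_{i-1}}{Z_{i-1}(t)}=\frac{t\,w_i\,Z_i(a_i)}{Z_{i-1}(t)\,Z_i(t)}.
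\end{equation}
As $Z_{i-1}(a_i)=Z_i(a_i)$, agent $i$ has utility $a_iw_i/Z_i(a_i)$. In particular, agents of equal type have equal utility.

Now fix all types except the one in position $i$, and put
\[
B(s,t)=H(a_1,\dots,a_{i-1},s,t,a_{i+1},\dots,a_n)=\alpha+\beta s+\gamma t+\delta st.
\]
Neither $B$ nor $w_i$ depends on $a_i$. If the report in position $i$ is $r$, then $Z_{i-1}(t)=B(t,r)$ and $Z_i(t)=B(r,t)$. Moreover,
\[
B(t,r)B(r,t)=B(t,t)B(r,r)+\Delta(r-t)^2,\qquad\Delta=\beta\gamma-\alpha\delta.
\]
By \eqref{val}, an agent of type $t$ who reports $r$ and occupies position $i$ obtains
\begin{equation}\label{key}
\frac{t\,w_i}{B(t,t)+\Delta\,(r-t)^2/B(r,r)}.
\end{equation}

\emph{Strategy-proofness.} Lemma \ref{l:rayleigh} gives $\Delta\geq0$. Also,
\[
\frac{\partial}{\partial r}\,\frac{(r-t)^2}{B(r,r)}=(r-t)\,\frac{B(r,t)+B(t,r)}{B(r,r)^2}.
\]
So, within a position, \eqref{key} is nondecreasing for $r\leq t$ and nonincreasing for $r\geq t$.

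As $r$ rises, the agent moves from one position to the next when $r$ equals another report. At that moment the sorted list, and hence every cut, stays the same. She exchanges her interval for the next one, and the two have equal value for type $r$. By \eqref{sc}, she weakly gains if $r\leq t$ and weakly loses if $r\geq t$. Her utility is therefore maximal at $r=t$, however ties are broken.

\emph{Envy-freeness.} Fix $i<n$ and write $a=a_i$, $b=a_{i+1}$, $A=(a_1,\dots,a_{i-1})$ and $C=(a_{i+2},\dots,a_n)$. The utility of agent $i$ is
\[
a\,\frac{H(A,b,C)}{H(A,a,a,b,C)}=a\,\frac{L+bR}{L'+bR'},
\]
where $L,R,L',R'$ do not depend on $b$. We claim that it is nondecreasing in $b$. If $C$ is empty, then $R=R'=0$ and the claim is immediate. Otherwise $R,R'>0$, and we must show that $L'/R'\geq L/R$.

By Lemma \ref{l:rayleigh}, the ratio of the constant term of $H$ in $b$ to the coefficient of $b$ is nondecreasing in every other argument. For $0<\varepsilon\leq a_1$, the list $(A,a,a)$ is at least $(\varepsilon,\varepsilon,A)$ in each coordinate. Thus $L'/R'$ is at least the corresponding ratio for
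\[
H(\varepsilon,\varepsilon,A,b,C)=\varepsilon H(A,b,C)+O(\varepsilon^2).
\]
That ratio tends to $L/R$ as $\varepsilon\to0$, which proves the claim.

Now lower the report $b$ to $a$. By the claim, agent $i$ does not gain. Intervals $i$ and $i+1$ then have equal value for type $a$. By \eqref{key}, applied to position $i+1$, type $a$ likes the new interval $i+1$ at least as much as the original one. Hence agent $i$ did not envy agent $i+1$ in the original allocation. By \eqref{sc}, every agent $j\leq i$ also weakly prefers interval $i$ to interval $i+1$. As $i$ was arbitrary, nobody envies an agent to her right.

Finally, replace $\xi$ by $1/\xi$ and every type by its reciprocal. By \eqref{cdf}, this reverses the cake and preserves valuations. The weights become $a_iw_i/\prod_ja_j$, so \eqref{cuts} produces the same intervals. Hence nobody envies an agent to her left.
\end{proof}

When $n$ is even, one can add a fictitious agent with peak $1$, placed last in ties, and discard her interval. The resulting procedure is strategy-proof and envy-free. Every agent receives an interval worth at least $1/(n+1)$, and at least as much as the discarded one. The next section shows that some loss is unavoidable.

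\section{Three limits on improving the pairing mechanism}

We ask whether one can change the mechanism, the parity or the shape. All three answers use a uniqueness lemma.\footnote{The lemma plays the role of the uniqueness of Groves transfers \citep{holmstrom}. Near a profile of equal peaks, our problem resembles queueing with money, where budget balance is possible only for special cost structures \citep{mitra} and fairness axioms single out a rule \citep{kayi}. Here there is no money, and the cuts enter utilities nonlinearly.}

Stretch the cake to $[0,k]$, so that densities are proportional to $f(x-p)$ with $p\in[0,k]$. We also allow the half-line $[0,\infty)$ as the cake and the set of peaks. Assume for now that $f>0$ everywhere.

A \emph{cut rule} assigns cuts $c_1\leq\dots\leq c_{n-1}$ to each sorted profile $p_1\leq\dots\leq p_n$. Let $c_0,c_n$ be the ends of the cake and let $U_i=V_{p_i}(c_{i-1},c_i)$. Given the other peaks, the \emph{slot} of agent $i$ is the set of values of $p_i$ that keep the profile sorted, and we write $U_i(s)$ for her utility at $p_i=s$. A cut rule is \emph{regular} if:
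\begin{enumerate}
\item[(R1)] all utilities are at least some constant $\eta>0$;
\item[(R2)] agents with equal peaks have equal utilities;
\item[(R3)] for $s,r$ in the slot of agent $i$, we have $|U_i(s)-U_i(r)|\leq\int|v_s-v_r|$, and, if no other agent has peak $r$, then $U_i(s)$ is at least the $V_s$-value of her interval at $p_i=r$.
\end{enumerate}

Every admissible mechanism induces a regular cut rule. To see this, restrict it to sorted profiles. By Lemma \ref{l:order}, each group of agents with a common peak receives an interval, and by envy-freeness its members have equal utilities. Redivide that interval into consecutive parts of equal value. This changes no utility, nor the piece of an agent whose peak is not shared. Then (R1) holds with $\eta=1/n$, and (R3) follows from strategy-proofness.

Since $f$ has bounded variation, (R3) makes $U_i$ Lipschitz on the slot. It also gives the envelope formula \citep{milgrom}
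\begin{equation}\label{env}
U_i'(s)=\frac{\partial}{\partial p}V_p(c_{i-1},c_i)\Big|_{p=s}\quad\text{for almost every }s,
\end{equation}
where the cuts are held at their values for $p_i=s$. Indeed, for $s$ inside the slot, $U_i(p)-V_p(c_{i-1},c_i)$ is minimized at $p=s$. Finally, the intervals available to agent 1 are nested, so (R3) makes $c_1$ independent of $p_1$ while $p_1<p_2$. Likewise, $c_{n-1}$ is independent of $p_n$ while $p_n>p_{n-1}$.

\begin{lemma}\label{l:unique}
Let $f>0$ everywhere. Fix $p_1$ and a peak $\bar p$, and consider the profiles $p_1\leq p_2\leq\dots\leq p_m\leq\bar p$. Suppose two rules assign cuts $0=c_0\leq c_1\leq\dots\leq c_m$ to these profiles, with $c_{m-1}$ bounded. Suppose both satisfy (R2), and that in both $U_i$ is Lipschitz on its slot and satisfies \eqref{env} for $i=2,\dots,m$. If the rules have the same $c_m$ at every profile, they coincide.
\end{lemma}

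\begin{proof}
Let $E(p)$ be the largest difference between corresponding cuts at profile $p$. Put $|p|=\sum_i(p_i-p_1)$ and
\[
D(r)=\sup_{|p|\leq r}E(p),\qquad G(r)=\int_0^rD.
\]
The function $D$ is bounded and nondecreasing. On the bounded set of relevant peaks and cuts, densities are bounded above and away from zero. Also $\partial_pV_p(0,x)$ is Lipschitz in $x$ there, because $f$ is locally Lipschitz. Below, $K$ denotes constants independent of the profile.

If all peaks equal $p_1$, then $E(p)=0$ by (R2). Otherwise, recover the cuts from right to left. For an agent with $p_i>p_1$, the cut $c_{i-1}$ is determined by $c_i$ and $U_i$. The remaining cuts are determined by (R2). Each step is Lipschitz. Hence there is an agent $i$ with $p_i>p_1$ whose utilities under the two rules differ by at least $E(p)/K$. By (R2), we may choose her so that $p_{i-1}<p_i$.

Lower $p_i$ to $p_{i-1}$ and call the new profile $p'$. Integrating \eqref{env} for both rules gives
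\[
E(p)\leq K\bigl(E(p')+G(|p|)\bigr).
\]
Repeat from $p'$. Each step lowers one coordinate to a smaller value from the original list, so all peaks equal $p_1$ after at most $m^2$ steps. Therefore $E(p)\leq KG(|p|)$, and so $D(r)\leq K\int_0^rD$. Gronwall's inequality gives $D=0$.
\end{proof}

\begin{proposition}\label{p:unique}
For the logistic shape, any $k>0$ and any odd $n$, every admissible mechanism gives each agent the same utility as the pairing mechanism. An agent whose peak is not shared also receives the same interval.
\end{proposition}

\begin{proof}
For each ordering of the agents, apply Lemma \ref{l:unique} with $m=n$ to the two induced cut rules.
\end{proof}

Lemma \ref{l:unique} does not use the incentives of agent 1. For even $n$, we find the only rule that meets all the other conditions and show that agent 1 can manipulate it.

\begin{proposition}\label{p:even}
For the logistic shape, any $k>0$ and any even $n$, no mechanism is admissible.
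\end{proposition}

\begin{proof}
We work with types. Define a linear functional $\Lambda$ on even polynomials by
\[
\Lambda(1)=1,\qquad\Lambda(z^{j+2})=(1-j)\,a_1\,\Lambda(z^j)\quad(j=0,2,4,\dots).
\]
Since $zT_{a_1}z^j=ja_1z^j+z^{j+2}$, every even polynomial $g$ satisfies
\begin{equation}\label{lam}
\Lambda(zT_{a_1}g)=a_1\Lambda(g).
\end{equation}
For $j=1,\dots,n$, redefine
\[
Z_j(t)=L_j+tR_j=\Lambda(T_{a_2}\cdots T_{a_j}\,T_t\,T_{a_{j+1}}\cdots T_{a_n}1).
\]
For $i\geq2$, let $w_i$ be $\Lambda(T_{a_2}\cdots T_{a_n}1)$ with the factor $T_{a_i}$ omitted. Then $R_n=0$, and \eqref{comm} gives $Z_i(t)-Z_{i-1}(t)=(a_i-t)w_i$. When $a_2=a_1$, \eqref{lam} gives $L_1=a_1w_2$. The candidate rule cuts at $\xi(c_j)=L_j/R_j$.

We first check that it is well defined near a profile at which all types equal $a$. Let $\omega_j=\Lambda(T_a^j1)$ for even $j$. By \eqref{comm}, the derivative of $T_a^{j+1}1$ is $(j+1)T_a^j1$. With \eqref{lam}, this gives $\omega_{j+2}=(j+2)a\,\omega_j$. So all the $w_i$ equal $w=\omega_{n-2}>0$, with $L_j=jaw$ and $R_j=(n-j)w$. The cuts are therefore smooth and properly ordered when all types lie in a short interval $J$.

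For $i\geq2$, formulas \eqref{val} and \eqref{key} remain valid, by the same algebra. Whatever the sign of $\Delta$, the derivative of \eqref{key} in $r$ vanishes at $r=t$. This gives \eqref{env}. The candidate also satisfies (R2), because $w_i=w_{i+1}$ when $a_i=a_{i+1}$ and $i\geq2$, and $L_1=a_1w_2$ when $a_1=a_2$.

By Lemma \ref{l:unique}, an admissible mechanism must induce the candidate on $J$. Fix $a_2<\dots<a_n$ in the interior of $J$. Then $L_1/R_1$ equals a constant $\kappa>0$ for all $a_1\in J$ below $a_2$. So $L_1=\kappa R_1$ as polynomials in $a_1$. At $a_1=0$, however, $\Lambda$ is evaluation at $z=0$. There $L_1=0$ and $R_1=H(1,a_2,\dots,a_n)>0$, a contradiction.
\end{proof}

Our last proposition singles out the logistic shape.

\begin{proposition}\label{p:shape}
Let $f$ be a shape that either vanishes somewhere or is four times continuously differentiable, and let $n\geq2$. If admissible mechanisms exist for arbitrarily large $k$, then $n$ is odd and $f(x)=f(0)\sech^2(\sigma x)$ for some $\sigma>0$.
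\end{proposition}

\begin{proof}
Normalize $f$ to have integral one, and let $\Phi$ be its distribution function. Limits of cuts are taken along a fixed free ultrafilter, so that they exist for all profiles simultaneously.

\emph{Step 1: $f$ is positive everywhere.} Let $\{f>0\}=(\ell,\rho)$. Suppose that one end is finite; by reflection, let it be $\rho$. Let $\mu$ be the median of $f$, and choose $\varepsilon>0$ so that $f>0$ on $[\mu-\varepsilon,\mu+\varepsilon]$. Put $n-2$ agents at peak $0$ and the other two at $k/2+s$ and $k/2+t$, with $0\leq s<t\leq\varepsilon$.

Only these two agents value the cake beyond $\rho$, and it contains a fraction of their value that tends to one as $k\to\infty$. On that part, Pareto optimality gives each of them whatever she alone values. By the exchange in Lemma \ref{l:order}, what they both value is divided by one cut. Let $c(s,t)$ be the limit of this cut, measured from $k/2$. Envy-freeness gives
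\begin{equation}\label{med}
s+\mu\leq c(s,t)\leq t+\mu.
\end{equation}
For $s,s'<t$, strategy-proofness gives
\[
\Phi(c(s,t)-s)\geq\Phi(c(s',t)-s)-\Phi(\ell+s'-s).
\]
The last term is zero if $\ell=-\infty$. Otherwise it is $o(|s-s'|)$, because $f(\ell)=0$. Exchanging $s$ and $s'$, we obtain $|c(s,t)-c(s',t)|=o(|s-s'|)$. So $c$ does not depend on $s$. In the same way, using $f(\rho)=0$, it does not depend on $t$. A constant $c$ contradicts \eqref{med}.\footnote{This step does not depend on what happens to cake that nobody values, or on how triangles are normalized near the ends of the cake. It therefore applies to the common-slope domain of \cite{bko} when the slope is large.}

\emph{Step 2: passing to the half-line.} Now $f>0$, and each admissible mechanism induces a regular cut rule on $[0,k]$ with $\eta=1/n$. At a fixed profile, (R1) bounds the cuts uniformly in $k$. The normalized densities converge in $L^1$. Taking limits therefore gives a regular cut rule on $[0,\infty)$.

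No such rule exists for two agents. Its cut would be constant on $\{p_1<p_2\}$, which violates (R1) for large $p_1$.

\emph{Step 3: the last two agents.} Consider any regular cut rule on $[0,\infty)$ with $n\geq3$. The cut $c_{n-1}$ is independent of $p_n$ while $p_n>p_{n-1}$. Apply Lemma \ref{l:unique} with $m=n-1$ to two values of $p_n$ above $\bar p$. It shows that all the cuts are independent of $p_n$ while $p_n>p_{n-1}$.

Fix $p_1,\dots,p_{n-2}$. For $p_{n-2}<s<p_n$, let $[x(s),y(s)]$ be the interval of agent $n-1$ at peak $s$. Her utility $U(s)$ is continuous on $(p_{n-2},\infty)$. At the tie $p_{n-1}=p_n=s$, continuity in each agent's own peak shows that agent $n-1$ obtains $U(s)$ and agent $n$ obtains $V_s(y(s),\infty)$. By (R2),
\begin{equation}\label{half}
U(s)=V_s(y(s),\infty)=\tfrac12V_s(x(s),\infty).
\end{equation}

Let $W(s)=\Phi(y(s)-s)-\Phi(x(s)-s)$ be her utility before normalization. By \eqref{half}, $\Phi(y-s)=1-W$ and $\Phi(x-s)=1-2W$. Put $I=f\circ\Phi^{-1}$, which extends continuously to $[0,1]$ with $I(0)=I(1)=0$. The envelope formula becomes
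\begin{equation}\label{ode}
W'=f(x-s)-f(y-s)=I(1-2W)-I(1-W)
\end{equation}
almost everywhere. We have $W\leq1/2$, and the right side is less than $-I(1/2)/2$ when $W$ is close to $1/2$. Hence $\limsup_{s\to\infty}W(s)<1/2$. So $x(s)-s$ is bounded below, and $x(s)\to\infty$.

\emph{Step 4: reduction to three agents.} If $n\geq4$, send $p_{n-1}$ to infinity with $p_n=p_{n-1}+1$. By Step 3, $c_{n-2}\to\infty$, while (R1) bounds the earlier cuts. The limit is a regular cut rule on $[0,\infty)$ for $n-2$ agents. We repeat this reduction. Since two agents are impossible, $n$ is odd and there is a regular cut rule for three agents.

\emph{Step 5: identifying the shape.} For three agents, $x(s)=c_1$ does not depend on $p_1<s$. By \eqref{half}, neither does $U(s)$. At the tie $p_1=p_2=s>0$, continuity and (R2) give $V_s(0,x(s))=U(s)$. Together with \eqref{half}, this yields $U(s)=1/3$.

Thus $W=(1-u)/3$, where $u=\Phi(-s)$, and $W'=I(u)/3$. Writing $u_0=\Phi(0)$, equation \eqref{ode} and continuity give
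\begin{equation}\label{f1}
I(u)=3I\left(\frac{1+2u}3\right)-3I\left(\frac{2+u}3\right),\qquad0<u\leq u_0.
\end{equation}
The reflected shape $f(-x)$ satisfies the same hypotheses, so also
\begin{equation}\label{f2}
I(u)=3I\left(\frac{2u}3\right)-3I\left(\frac u3\right),\qquad u_0\leq u<1.
\end{equation}
The function $I$ has four continuous derivatives on $(0,1)$. The arguments on the right of \eqref{f1} and \eqref{f2} stay in a compact subset of $(0,1)$, so $S=\sup|I^{(4)}|$ is finite. Differentiating both equations four times gives
\[
S\leq\left(3\cdot\frac{16}{81}+3\cdot\frac1{81}\right)S=\frac{17}{27}\,S.
\]
Hence $I$ is a polynomial of degree at most three. The right side of \eqref{f2} multiplies its cubic coefficient by $7/9$, so that coefficient is zero. Therefore $I(u)=2\sigma u(1-u)$ for some $\sigma>0$. Solving $\Phi'=2\sigma\Phi(1-\Phi)$ with the peak at $0$ gives $f(x)=\frac\sigma2\sech^2(\sigma x)$.
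\end{proof}

Table \ref{tab} collects the results.

\begin{table}[h!]
\centering
\caption{Existence of a strategy-proof, envy-free and Pareto optimal mechanism.}
\label{tab}
\begin{tabular}{llll}
\toprule
Shape & Steepness & Odd $n$ & Even $n$\\
\midrule
Logistic & any & Yes, unique up to ties & No\\
Triangular & large & No & No\\
Gaussian & large & No & No\\
Any other in Proposition \ref{p:shape} & large & No & No\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Single-peakedness can reconcile incentives, fairness and efficiency in cake-cutting, with connected pieces and without money, lotteries or disposal. It does so for logistic preferences and an odd number of agents, where the three axioms determine the pairing mechanism. Among the shapes covered by Proposition \ref{p:shape}, no other works at every steepness. We have not classified the other shapes at small steepness, nor shapes that are only weakly log-concave.

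\end{document}
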